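# An intersection theorem on the unit simplex with a sharp bound on the dimension of the intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joosten and Talman proved that if closed sets $C(+i,-j)$ cover the unit simplex $S^n$ and satisfy a boundary condition, then some point lies in sets whose arcs $(i,j)$ form a directed cycle. Under the same assumptions we bound from below the dimension of the set of such intersection points. There exist a face of $S^n$ and a digraph on its vertices, with every arc on a cycle, such that the points of the face that have exactly this digraph are intersection points and form a set of dimension at least $c-1$. Here $c$ is the number of components of the digraph, and only arcs ending in a vertex of the face are counted. The bound is attained for every such digraph with at least one arc. We prove corresponding bounds for closed subsets of a polytope labelled by vectors, also when the labels are coloured by a matroid. These add a dimension bound to theorems of Komiya and of McGinnis, and extend a result of Kannai and Wooders from dimension zero to all dimensions.

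**Key words:** Intersection theorem, covering dimension, balanced set, matroid.

## 1 Introduction

An intersection theorem gives conditions under which certain members of a closed covering have a point in common. The usual domain is the unit simplex $S^n=\{x\in\mathbb R^{n+1}_+\mid \sum_j x_j=1\}$, whose points may be read as price vectors for $n+1$ goods. Joosten and Talman (1993) cover $S^n$ by closed sets $C(+i,-j)$. In their application $C(+i,-j)$ consists of the prices at which the excess demand is largest for good $i$ and smallest for good $j$. Each point $x$ determines a digraph $D(x)$, which has the arc $(i,j)$ when $x\in C(+i,-j)$. We call $x$ an *intersection point* if $D(x)$ contains a directed cycle. Their Theorem 5.1 states that an intersection point exists under a boundary condition. It implies the lemma of Knaster, Kuratowski and Mazurkiewicz (1929) and a theorem of Freidenfelds (1974).

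Existence is now known in much greater generality. Shapley (1973) indexed the sets by coalitions, Komiya (1994) by the faces of a polytope, and van der Laan, Talman and Yang (1999) by arbitrary vectors. Musin (2015) and Bludov (2025) expressed boundary conditions through homotopy invariants. Following Gale (1984), Frick and Zerbib (2019) took the intersecting sets from different coverings, or colours. McGinnis (2024) replaced the colours by a matroid, and Soberón (2026) replaced the matroid by what he calls a selection structure. These theorems assert that a certain intersection is nonempty.

The work closest to ours concerns Shapley's theorem. Kannai and Wooders (2000), improving on Reny and Wooders (1998), showed that at some point the collection of *all* sets containing the point is balanced with positive weights. They also showed that a zero-dimensionality assumption on the solutions yields such a point at which no two players belong to the same coalitions. This suggests a question. How is the dimension of the set of intersection points related to the collections of sets that meet there?

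We answer this question under exactly the assumptions of Joosten and Talman. The answer is simplest when no intersection point lies on the boundary. There is then a digraph $D$ on the $n+1$ goods, with every arc on a cycle, such that
$$\dim\{x\in S^n\mid D(x)=D\}\ \ge\ c-1,$$
where $c$ is the number of components of $D$. So if there are only countably many intersection points, none on the boundary, then at one of them the digraph is strongly connected on all goods. In general the inequality holds on some face. For every face and every such digraph with at least one arc, we construct a covering in which they are the only possible choice and the set of all intersection points has dimension exactly $c-1$.

We obtain the bound from a theorem on polytopes with arbitrary vector labels. In Shapley's setting this gives the results of Kannai and Wooders and their analogues in every dimension. We also prove a version with colours from a matroid, which adds a dimension bound to the theorem of McGinnis and hence to that of Frick and Zerbib. We do not treat selection structures that are not matroids, and our proofs do not give an algorithm.

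The method is to replace a triangulation by a chain complex whose cells record the cohomology of the sets on which the labels are constant. A set of small dimension contributes only cells of high degree, and such cells do not obstruct the construction of a chain map that avoids the origin. Trading the dimension of exceptional sets against homology is an idea known from Sklyarenko's (1964) extension of the Vietoris–Begle theorem. Dimension bounds for fixed point sets of continuous convex-valued maps were given by Saint Raymond (1984). In the coloured case the chains must be chosen compatibly for all flats of the matroid, which is done in Lemma 4.1.

Section 2 fixes the notation and Section 3 constructs the cells. The two theorems on polytopes are proved in Section 4. Section 5 contains the theorem on $S^n$, its sharpness, and the corollaries.

## 2 Preliminaries

Throughout, $n\ge1$, $I^k=\{1,\dots,k\}$, and $e(i)$ is the $i$-th unit vector. The symbol $\subset$ allows equality, and $\dim$ denotes covering dimension.

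All chains have coefficients in $\mathbb Z_2$. We write $\Delta(Y)$ for the singular chain complex of $Y$, augmented by a generator $\mathbf 1$ in degree $-1$. Its homology is the reduced homology $\tilde H_*(Y)$. The space $Y$ is *acyclic* if this homology vanishes in all degrees, so the empty set is not acyclic. By $H_c^k$ we denote Alexander–Spanier cohomology with compact supports. We use three standard facts about a locally compact subset $X$ of $\mathbb R^n$; see Spanier (1966, Chapter 6) and Hurewicz and Wallman (1941).

- **(H1)** If $H^k_c(X)\ne0$, then $k\ge0$, $X\neq\emptyset$ and $\dim X\ge k$.
- **(H2)** $H_c^k(X\times\mathbb R^m)\cong H_c^{k-m}(X)$.
- **(H3)** (Alexander duality) If $X$ is closed in an open set $O\subset\mathbb R^n$, then $H_j(O,O\setminus X)\cong H_c^{n-j}(X)$.

Cones always contain the origin. We also need the following elementary fact.

- **(H4)** If $\Gamma$ is a nonempty union of convex cones and $-w\notin\Gamma$, then $(\Gamma+\mathbb R_+w)\setminus\{0\}$ is acyclic.

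Indeed, $\gamma+\lambda w\ne0$ for $\gamma\in\Gamma$ and $\lambda>0$, so this set is star-shaped about $w$. In particular, a convex cone that is not a linear subspace is acyclic after removal of the origin.

Let $P$ be an $n$-dimensional polytope in $\mathbb R^n$. Faces are nonempty, and $P$ itself is a face. For a face $F$, let $V(F)$ be the convex cone generated by the vectors $p-x$ with $p\in P$ and $x\in F$. This cone increases with $F$. For $F\ne P$ it has interior points and lies in a halfspace, so $V(F)\setminus\{0\}$ is acyclic.

**Definition 2.1** A *labelling* of $P$ consists of a finite set $A$, a closed set $C(a)\subset P$ and a vector $v(a)\in\mathbb R^n$ for each $a\in A$, and a set $A(F)\subset A$ for each face $F$, such that

1) $A(F)\subset A(G)$ whenever $F\subset G$;
2) $v(a)\in V(F)$ for all $a\in A(F)$.

A *type* is a pair $(F,E)$ with $F$ a face and $E\subset A(F)$. Its *stratum* is
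$$X(F,E)=\{x\in F\mid \{a\in A(F)\mid x\in C(a)\}=E\}.$$

The sets $C(a)$ need not cover $P$. A stratum is the intersection of a closed set and an open set, so it is locally compact. We write $(F',E')\le(F,E)$ if $F'\subset F$ and $E'\subset E$.

**Definition 2.2** A set $B\subset A$ is *balanced* if $\sum_{a\in B}\lambda_av(a)=0$ for some strictly positive numbers $\lambda_a$. The empty set is balanced.

Let $\operatorname{cone}(B)$ be the convex cone generated by the vectors $v(a)$, $a\in B$, and let $r(B)$ be its dimension. Thus $\operatorname{cone}(\emptyset)=\{0\}$. A set $B$ is balanced if and only if $\operatorname{cone}(B)$ is a linear subspace.

In the coloured results $A$ also carries a matroid, which need not be related to the vectors. We denote its rank function by $\rho$ and its closure operator by $\operatorname{cl}$. A *flat* is a set equal to its closure. A set $J\subset A$ is *independent over* the flat $Q$ if $\rho(J\cup Q)=|J|+\rho(Q)$. In that case $J\cap Q=\emptyset$, and every subset of $J$ is independent over every flat contained in $Q$.

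**Definition 2.3** A set $E\subset A$ is *balanced over* the flat $Q$ if every element of $E\setminus Q$ belongs to a balanced subset of $E$ that is independent over $Q$.

For example, let every label have a colour and let $\rho$ count colours. Then a flat is a union of colour classes. The definition requires that, after the colours of $Q$ are deleted from $E$, each remaining label lies in a balanced set of remaining labels with distinct colours.

## 3 The cells

Fix a labelling of $P$. The next lemma takes the place of a simplicial subdivision.

**Lemma 3.1** *There is a chain complex $K$ with a finite basis, consisting of $\mathbf 1$ in degree $-1$ and of elements of nonnegative degree called cells. Every cell has a type, and the following properties hold.*

1) *Every cell occurring in the boundary of a cell of type $q$ has type smaller than $q$.*
2) *If there is a cell of degree $j$ and type $(F,E)$, then $H_c^{\dim F-j}(X(F,E))\neq0$. In particular $j\le n$.*
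3) *There is no chain map $f:K\to\Delta(\mathbb R^n\setminus\{0\})$ with $f(\mathbf 1)=\mathbf 1$ that sends every cell of type $(F,E)$ into $\Delta(\operatorname{cone}(E)\setminus\{0\})$.*

*Proof.* We first extend the labelling to $\mathbb R^n$ by the nearest point map, a usual device in complementarity theory. For $y\in\mathbb R^n$ let $\pi(y)$ be the point of $P$ nearest to $y$. Let $F(y)$ be the face on which the function $p\mapsto (y-\pi(y))^\top p$ attains its maximum over $P$. Then $\pi(y)\in F(y)$, and $F(y)=P$ if and only if $y\in P$. Assign to $y$ the type
$$\kappa(y)=\big(F(y),\ \{a\in A(F(y))\mid \pi(y)\in C(a)\}\big).$$

For $y'$ close to $y$ we have $F(y')\subset F(y)$, since a vertex that is not a maximizer for $y$ is not one for $y'$. The sets $C(a)$ are closed and $A(F)$ increases with $F$, so also $\kappa(y')\le\kappa(y)$. Call a set $\mathcal D$ of types a *lower set* if it contains every type smaller than one of its members. It follows that $O(\mathcal D)=\kappa^{-1}(\mathcal D)$ is open for every lower set $\mathcal D$. We abbreviate the lower sets $\{q'\mid q'\le q\}$ and $\{q'\mid q'<q\}$ to ${\le}q$ and ${<}q$.

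Let $q=(F,E)$, and let $N(F)$ be the set of vectors $\nu$ such that the maximizers of $p\mapsto\nu^\top p$ over $P$ form exactly $F$. This set is convex and relatively open, of dimension $n-\dim F$. The map $(x,\nu)\mapsto x+\nu$ is a homeomorphism from $X(F,E)\times N(F)$ onto $\kappa^{-1}(q)=O({\le}q)\setminus O({<}q)$. By (H2) and (H3),
$$H_j\big(O({\le}q),O({<}q)\big)\cong H_c^{\dim F-j}(X(F,E)).\tag{1}$$

We now construct $K$ together with a chain map $\varphi:K\to\Delta(\mathbb R^n)$ fixing $\mathbf 1$. Let $K(\mathcal D)$ be spanned by $\mathbf 1$ and the cells with type in $\mathcal D$. We require that for every lower set $\mathcal D$,
$$\varphi \text{ maps } K(\mathcal D) \text{ to } \Delta(O(\mathcal D)) \text{ and induces an isomorphism in homology.}\tag{2}$$
This holds for $\mathcal D=\emptyset$. We treat the types one at a time, smaller types first, and assume (2) for all lower sets of types already treated.

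Let $q$ be the next type. Choose relative cycles representing a basis of each group $H_j(O({\le}q),O({<}q))$. For each such $z$, the chain $\partial z$ is a cycle of $\Delta(O({<}q))$. By (2) there are a cycle $w\in K({<}q)$ and a chain $u\in\Delta(O({<}q))$ with $\varphi(w)=\partial z+\partial u$. Add a cell $\tau$ of degree $j$ and type $q$, and put $\partial\tau=w$ and $\varphi(\tau)=z+u$.

Let $\mathcal D$ be a lower set consisting of $q$ and of types treated earlier, and let $\mathcal D'=\mathcal D\setminus\{q\}$. The open sets $O({\le}q)$ and $O(\mathcal D')$ have union $O(\mathcal D)$ and intersection $O({<}q)$. By excision and the choice of the cells, $\varphi$ induces an isomorphism from the homology of $K(\mathcal D)/K(\mathcal D')$ to $H_*(O(\mathcal D),O(\mathcal D'))$. The five lemma gives (2) for $\mathcal D$. This completes the construction. Property 1 is immediate, and property 2 follows from (1) and (H1).

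Suppose that $f$ is a chain map as in property 3. Let $\mathcal B$ be the lower set of all types $(F,E)$ with $F\ne P$, so that $O(\mathcal B)=\mathbb R^n\setminus P$. Choose $p^0\in\operatorname{int}P$ and define
$$h:\mathbb R^n\setminus P\to\mathbb R^n\setminus\{0\},\qquad h(y)=p^0-\pi(y).$$
The segment from $\pi(y)$ to $y$ avoids $p^0$. Hence $h$ is homotopic to the homotopy equivalence $y\mapsto p^0-y$.

Both $f$ and $h_\#\varphi$ fix $\mathbf 1$ and send a cell of type $(F,E)\in\mathcal B$ into $\Delta(V(F)\setminus\{0\})$. These complexes are acyclic and increase with $F$. By the acyclic carrier theorem, the two maps are chain homotopic on $K(\mathcal B)$. So $f$ maps $H_{n-1}(K(\mathcal B))$ onto $\tilde H_{n-1}(\mathbb R^n\setminus\{0\})\ne0$. But this map factors through $H_{n-1}(K)$, which by (2) is isomorphic to $\tilde H_{n-1}(\mathbb R^n)=0$. This is a contradiction. $\square$

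## 4 The theorems on a polytope

We begin with the case without colours.

**Theorem 4.1** *For every labelling of $P$ there is a type $(F,E)$ such that $E$ is balanced and*
$$H_c^{\dim F-r(E)}(X(F,E))\ne0 .$$
*In particular, $X(F,E)$ is nonempty and has dimension at least $\dim F-r(E)$.*

*Proof.* Suppose there is no such type. We construct, by induction on the degree, a chain map $f$ that is excluded by Lemma 3.1. Put $f(\mathbf 1)=\mathbf 1$, and let $\tau$ be a cell of degree $j$ and type $(F,E)$. By property 1, $f(\partial\tau)$ is a $(j-1)$-cycle of $\Delta(\operatorname{cone}(E)\setminus\{0\})$.

If $E$ is not balanced, this complex is acyclic by (H4). If $E$ is balanced, the complex has homology only in degree $r(E)-1$, and $j\ne r(E)$ by property 2 and our assumption. In both cases $f(\partial\tau)$ is the boundary of a chain in this complex, and we take that chain as $f(\tau)$. $\square$

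The set $E$ is nonempty if every face $F$ is covered by the sets $C(a)$ with $a\in A(F)$.

Now let $A$ carry a matroid. For $E\subset A$ and a flat $Q$, put
$$\Gamma(E,Q)=\bigcup\{\operatorname{cone}(J)\mid J\subset E,\ J\text{ independent over }Q\}.$$
This set increases with $E$ and decreases with $Q$. It is in general not convex, so the preceding argument does not apply to it. We therefore work with chains for many flats at once.

For a flat $R$ and an integer $t$, let $L(R,t)$ be the chain complex whose basis in degree $p\ge0$ consists of the *flags* $s=(Q_0,\dots,Q_p)$ of flats with
$$R\subset Q_0\subsetneq\dots\subsetneq Q_p,\qquad \rho(Q_p)\le t.$$
The boundary of a flag is the sum of the flags obtained by deleting one flat. It is zero when $p=0$.

**Definition 4.1** An *$E$-map of degree $d$* on $L(R,t)$ is a linear map $g:L(R,t)\to\Delta(\mathbb R^n\setminus\{0\})$ that sends each flag $(Q_0,\dots,Q_p)$ to a $(p+d)$-chain of $\Delta(\Gamma(E,Q_0)\setminus\{0\})$. We put $\delta g=\partial g+g\partial$.

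Since $\Gamma(E,Q)$ decreases with $Q$, the map $\delta g$ is an $E$-map of degree $d-1$. If $E'\subset E$, then every $E'$-map is an $E$-map.

**Lemma 4.1** *Let $E\subset A$ and $j,t\ge0$. Suppose that $r(E\setminus Q)<j$ for every flat $Q$ with $\rho(Q)\le t$ over which $E$ is balanced. Let $R$ be a flat and let $g$ be an $E$-map of degree $j-1$ on $L(R,t+1)$ with $\delta g=0$. Then there is an $E$-map $h$ of degree $j$ on $L(R,t)$ such that $\delta h=g$ on $L(R,t)$.*

*Proof.* We shall twice use the following extension step. Suppose $\delta k=0$, and $h$ has been defined with $\delta h=k$ on all proper subflags of a flag $s$. Then $k(s)+h(\partial s)$ is a cycle, and the equation $\delta h=k$ holds at $s$ if $h(s)$ is any chain having this cycle as its boundary.

We use downward induction on $\rho(R)$. If $\rho(R)>t$, then $L(R,t)=0$ and there is nothing to prove. Let $\rho(R)\le t$.

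*Case 1: $E$ is balanced over $R$.* Then $r(E\setminus R)\le j-1$. For $Q\supset R$, the set $\Gamma(E,Q)$ is a finite union of polyhedral cones of dimension at most $j-1$. So $\Gamma(E,Q)\setminus\{0\}$ is empty or deformation retracts onto a polyhedron of dimension at most $j-2$. As $j\ge1$, its reduced homology vanishes in all degrees at least $j-1$. For a flag of degree $p$ the cycle $g(s)+h(\partial s)$ has degree $p+j-1$. The extension step therefore defines $h$ by induction on $p$.

*Case 2: $E$ is not balanced over $R$.* Choose $a\in E\setminus R$ that lies in no balanced subset of $E$ independent over $R$. For a flat $Q\supset R$ write $Q'=\operatorname{cl}(Q\cup\{a\})$.

Suppose $a\notin Q$, and let $J\subset E$ be independent over $Q'$. Then $J\cup\{a\}$ is independent over $Q$, and hence over $R$. If $-v(a)$ were in $\operatorname{cone}(J)$, then $a$ and some elements of $J$ would form a balanced set, contrary to the choice of $a$. Thus $-v(a)\notin\Gamma(E,Q')$. By (H4) the set
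$$\Lambda(Q)=\big(\Gamma(E,Q')+\mathbb R_+v(a)\big)\setminus\{0\}$$
is acyclic. It decreases with $Q$ and satisfies
$$\Gamma(E,Q')\setminus\{0\}\ \subset\ \Lambda(Q)\ \subset\ \Gamma(E,Q)\setminus\{0\}.\tag{3}$$

Define linear maps $\mu,\eta:L(R,t)\to L(R,t+1)$ by
$$\mu(Q_0,\dots,Q_p)=(Q'_0,\dots,Q'_p),\qquad
\eta(Q_0,\dots,Q_p)=\sum_{i=0}^p(Q_0,\dots,Q_i,Q'_i,\dots,Q'_p),$$
where a sequence with a repeated flat is read as zero. Then $\mu$ is a chain map and $\partial\eta+\eta\partial=\mathrm{id}+\mu$. This is the standard homotopy between comparable order preserving maps, see Quillen (1978). Every term of $\eta(s)$ begins with $Q_0$, so $g\eta$ is an $E$-map of degree $j$. From $\partial g=g\partial$ we get
$$\delta(g\eta)=g+g\mu,\qquad \delta(g\mu)=0 .$$
It thus suffices to find an $E$-map $h'$ of degree $j$ on $L(R,t)$ with $\delta h'=g\mu$, and to put $h=h'+g\eta$.

The flags with $a\in Q_0$ span the subcomplex $L(R',t)$, on which $g\mu=g$. Since $\rho(R')=\rho(R)+1$, the induction hypothesis, applied to the restriction of $g$ to $L(R',t+1)$, provides $h'$ on this subcomplex.

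For the remaining flags $s=(Q_0,\dots,Q_p)$ we choose $h'(s)$ in $\Delta(\Lambda(Q_0))$, by induction on $p$. By (3), $g\mu(s)$ lies in this complex. So does $h'(\partial s)$. Indeed, a term of $\partial s$ begins with a flat $Q\supset Q_0$. If $a\notin Q$, its image lies in $\Lambda(Q)\subset\Lambda(Q_0)$. If $a\in Q$, then $Q\supset Q_0'$ and its image lies in $\Gamma(E,Q'_0)\setminus\{0\}\subset\Lambda(Q_0)$. Since $\Lambda(Q_0)$ is acyclic, the extension step gives $h'(s)$. By (3), $h'$ is an $E$-map. $\square$

**Theorem 4.2** *For every labelling of $P$ and every matroid on $A$ there are a type $(F,E)$, a flat $Q$ over which $E$ is balanced, and an integer $j$ such that*
$$0\le j\le\min\{r(E\setminus Q),\ n-\rho(Q)\}\qquad\text{and}\qquad H_c^{\dim F-j}(X(F,E))\ne0 .$$
*In particular, $X(F,E)$ is nonempty and has dimension at least $\dim F-j$. If $\rho(E)\ge n+1$, then $E\setminus Q$ is nonempty.*

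*Proof.* Suppose there are no such $F$, $E$, $Q$ and $j$. Let $R=\operatorname{cl}(\emptyset)$. On $L(R,n+1)$ define $g_{\mathbf 1}$ to be $\mathbf 1$ on each flag of degree $0$ and zero on all other flags. This is an $E$-map of degree $-1$ for every $E$, and $\delta g_{\mathbf 1}=0$.

For each cell $\tau$ of degree $j$ and type $(F,E)$ we construct an $E$-map $g_\tau$ of degree $j$ on $L(R,n-j)$ such that
$$\delta g_\tau=g_{\partial\tau}\quad\text{on }L(R,n-j).\tag{4}$$
Here $g_{\partial\tau}$ is defined by linearity in the subscript. Assume that this has been done in all degrees below $j$. By property 1 of Lemma 3.1, $g_{\partial\tau}$ is an $E$-map of degree $j-1$ on $L(R,n-j+1)$. Moreover $\delta g_{\partial\tau}=g_{\partial\partial\tau}=0$.

By property 2 we have $j\le n$ and $H_c^{\dim F-j}(X(F,E))\ne0$. Our assumption therefore implies $r(E\setminus Q)<j$ for every flat $Q$ with $\rho(Q)\le n-j$ over which $E$ is balanced. Lemma 4.1 with $t=n-j$ gives $g_\tau$.

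Let $f(\tau)$ be the value of $g_\tau$ at the flag $(R)$, and let $f(\mathbf 1)=\mathbf 1$. By (4), $f$ is a chain map. Since $\Gamma(E,R)\subset\operatorname{cone}(E)$, this contradicts property 3 of Lemma 3.1. The last two assertions follow from (H1) and from $\rho(Q)\le n$. $\square$

## 5 The intersection theorem

Let $C(+i,-j)$, $i,j\in I^{n+1}$, be closed subsets of $S^n$, and let $D(x)=\{(i,j)\mid x\in C(+i,-j)\}$. A loop $(i,i)$ counts as a directed cycle. The conclusion of Joosten and Talman is that for some $x^*$ and some nonempty $T^*\subset I^{n+1}$, every $i\in T^*$ has an arc of $D(x^*)$ to $T^*$ and one from $T^*$. Such a set $T^*$ exists exactly when $x^*$ is an intersection point.

For nonempty $T\subset I^{n+1}$, let $S^n(T)=\{x\in S^n\mid x_j=0\text{ for }j\notin T\}$. Call $D\subset T\times T$ *cyclic* if each of its arcs lies on a directed cycle of $D$. The components of the digraph $(T,D)$ are then strongly connected. Let $c(T,D)$ be their number, isolated vertices included, and put
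$$X(T,D)=\{x\in S^n(T)\mid \{(i,j)\in D(x)\mid j\in T\}=D\}.$$

The assumptions of the next theorem are those of Joosten and Talman.

**Theorem 5.1** *Let the closed sets $C(+i,-j)$ cover $S^n$, and suppose that every $x\in\operatorname{bd}S^n$ satisfies at least one of the following conditions:*

*(a) $x\in C(+i,-j)$ for some $i$ and $j$ with $x_j>0$;*

*(b) for every $i$ with $x_i=0$ there is a $j$ with $x\in C(+i,-j)$.*

*Then there are a nonempty $T\subset I^{n+1}$ and a cyclic $D\subset T\times T$ such that every point of $X(T,D)$ is an intersection point and $H_c^{c(T,D)-1}(X(T,D))\ne0$. In particular, $X(T,D)$ is nonempty and*
$$\dim X(T,D)\ge c(T,D)-1 .$$
*If (a) holds at every boundary point, then $D\ne\emptyset$.*

*Proof.* Identify the affine hull of $P=S^n$ with $\mathbb R^n$. Take the arcs $(i,j)$ as labels, with closed sets $C(+i,-j)$ and vectors $e(i)-e(j)$. Let $A(S^n(T))$ consist of the arcs $(i,j)$ with $j\in T$. For these arcs $e(j)\in S^n(T)$, so Definition 2.1 is satisfied. Theorem 4.1 gives a type $(S^n(T),D)$ with $D$ balanced.

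Balancing weights form a circulation that is positive on every arc of $D$. A nonnegative circulation is a sum of flows along directed cycles, so every arc of $D$ lies on a cycle of $D$. All arcs of $D$ end in $T$, and hence $D\subset T\times T$. The incidence vectors of a graph with vertex set $T$ and $c$ components have rank $|T|-c$. Therefore
$$\dim S^n(T)-r(D)=c(T,D)-1,$$
which gives the assertions on cohomology and dimension.

If $D\neq\emptyset$, then every $x\in X(T,D)$ is an intersection point. Suppose $D=\emptyset$, and let $x\in X(T,D)$. Every arc $(i,j)$ of $D(x)$ has $j\notin T$ and so $x_j=0$. Since the sets cover $S^n$, there is such an arc. Thus $x$ is a boundary point at which (a) fails. By (b), every element of the nonempty set $\{i\mid x_i=0\}$ has an arc into this set. So $D(x)$ contains a directed cycle. $\square$

As an illustration let $n=2$. Suppose that only $C(+1,-2)$, $C(+2,-1)$, $C(+2,-3)$ and $C(+3,-2)$ are nonempty, and that no intersection point lies on the boundary. The theorem of Joosten and Talman says that two opposite sets meet. Theorem 5.1 says that either all four sets meet, or two opposite sets share a set of dimension at least one that avoids the other two.

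The next theorem shows that no pair $(T,D)$ with $D\ne\emptyset$ can be omitted from the conclusion, and that for none of them can the bound be raised.

**Theorem 5.2** *Let $T\subset I^{n+1}$, and let $D\subset T\times T$ be nonempty and cyclic. There is a covering of $S^n$ by closed convex sets $C(+i,-j)$, satisfying (a) at every point, with the following properties. The set of all intersection points is a polytope of dimension $c(T,D)-1$ with relative interior $X(T,D)$. Moreover, $X(T',D')=\emptyset$ for every other pair with $D'\subset T'\times T'$ cyclic.*

*Proof.* Let $c=c(T,D)$, and choose vertices $t_1,\dots,t_c$, one in each component. Call the arcs $(t_k,t_{k+1})$ and $(t_{k+1},t_k)$, $1\le k<c$, *links*. Let $H$ consist of $D$ and the links, and let $\varepsilon=(n+1)^{-2}$. For $x\in S^n(T)$ put
$$\ell_{ij}(x)=\begin{cases}x_j-x_i&\text{if }(i,j)\in D,\\ x_j-x_i-\varepsilon&\text{if }(i,j)\text{ is a link},\end{cases}
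\qquad m(x)=\max_{(i,j)\in H}\ell_{ij}(x).$$
For $(i,j)\in H$ let $C(+i,-j)=\{x\in S^n(T)\mid\ell_{ij}(x)=m(x)\}$. For $j\notin T$ let $C(+t_1,-j)=S^n$. All other sets are empty.

The functions $\ell_{ij}$ sum to zero along each cycle of $D$, so $m\ge0$. The set $Z=\{x\in S^n(T)\mid m(x)=0\}$ consists of the points that are constant on each component and satisfy $|x_{t_k}-x_{t_{k+1}}|\le\varepsilon$ for all $k$. Together with $\sum_{j\in T}x_j=1$, these conditions force $x_j\ge|T|^{-1}-n\varepsilon>0$ for $j\in T$. So $Z$ is affinely equivalent to a $(c-1)$-cube and lies in the relative interior of $S^n(T)$.

We check (a) at an arbitrary $x\in S^n$, which also shows that the sets cover $S^n$. If $x\notin S^n(T)$, use an arc $(t_1,j)$ with $j\notin T$ and $x_j>0$. If $x\in S^n(T)$ and $m(x)>0$, a maximizing arc has $x_j>x_i\ge0$. If $x\in Z$, use any arc of $D$.

No arc leaves a vertex outside $T$, so a cycle of $D(x)$ lies in $H$. Along such a cycle the $\ell_{ij}(x)$ all equal $m(x)$ and have a nonpositive sum, so $x\in Z$. Conversely, for $x\in Z$ the set $D(x)\cap H$ consists of $D$ and at most one link from each opposite pair. These links lie on no cycle of $D(x)$, and there are none exactly when $x$ is in the relative interior of $Z$. Hence $Z$ is the set of intersection points and $X(T,D)$ is its relative interior.

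Finally, let $x\in X(T',D')$ with $D'$ cyclic. By (a), $D'\ne\emptyset$. So $x\in Z$, and therefore $T\subset T'$. For $j\in T'\setminus T$ the arc $(t_1,j)$ would belong to $D'$ and lie on no cycle, so $T'=T$. Likewise $D'$ contains no link, so $D'=D$. $\square$

The first corollary bounds the size of the set $T^*$ of Joosten and Talman.

**Corollary 5.1** *Under the assumptions of Theorem 5.1, suppose that the set of intersection points avoids $\operatorname{bd}S^n$ and has dimension $d$. Then there is a point $x^*$ such that $D(x^*)$ is nonempty, cyclic, and has at most $d+1$ components on $I^{n+1}$. Consequently $T^*$ can be chosen with $|T^*|\ge n+1-d$. If the set of intersection points is countable, then $D(x^*)$ is strongly connected on $I^{n+1}$.*

*Proof.* The set $X(T,D)$ of Theorem 5.1 avoids the boundary, so $T=I^{n+1}$. For any of its points $x^*$ we have $D(x^*)=D\neq\emptyset$, and $c(T,D)-1\le d$. Let $T^*$ be the set of vertices lying on arcs of $D$. Every other vertex is a component by itself, so there are at most $d$ of them. A nonempty countable set has dimension zero. $\square$

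**Corollary 5.2** (Coloured version) *For each $k\in I^{n+1}$, let $C^k(+i,-j)$, $i,j\in I^{n+1}$, be closed sets that satisfy (a) at every point of $S^n$. Then there are nonempty sets $T,M\subset I^{n+1}$ and nonempty sets $D^k\subset T\times T$ of arcs of colour $k$, for $k\in M$, with the following properties.*

1) *Each of these coloured arcs lies on a directed cycle of such arcs in which no colour is repeated.*
2) *The points $x\in S^n(T)$ that satisfy $\{(i,j)\mid j\in T,\ x\in C^k(+i,-j)\}=D^k$ for all $k\in M$ form a nonempty set of dimension at least*
$$\max\Big\{c\Big(T,\bigcup_{k\in M}D^k\Big)-1,\ \ |T|-|M|\Big\}.$$

*Proof.* Use the labelling from the proof of Theorem 5.1 with one copy of each arc for each colour, and let $\rho$ count colours. Take $F=S^n(T)$, $E$ and $Q$ from Theorem 4.2. Let $M$ be the set of colours not in $Q$, so that $|M|-1=n-\rho(Q)\ge0$. Let $D^k$ be the set of arcs of colour $k$ in $E$, which is nonempty by (a). Every balanced set of arcs is a union of directed cycles, which gives 1). The set in 2) contains $X(F,E)$, and $r(E\setminus Q)=|T|-c(T,\bigcup_{k\in M}D^k)$. This gives 2). $\square$

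We end with the consequences for coverings of an $n$-dimensional polytope $P$ that are indexed by its faces.

**Corollary 5.3** (Komiya's theorem with a dimension bound) *Let $p\in\operatorname{int}P$. For each face $G$ let $C(G)\subset P$ be closed and let $y(G)\in G$. Suppose that every face $F$ is covered by the sets $C(G)$ with $G\subset F$. Then there is a collection $E$ of faces such that $p$ is a convex combination of the points $y(G)$, $G\in E$, with positive weights, and*
$$\dim\{x\in P\mid \{G\mid x\in C(G)\}=E\}\ \ge\ n-\dim\operatorname{aff}\{y(G)\mid G\in E\}.$$

*Proof.* Apply Theorem 4.1 with $v(G)=p-y(G)$ and $A(F)=\{G\mid G\subset F\}$. By the covering assumption, the resulting balanced set $E$ is nonempty. So $p$ is a convex combination with positive weights of the points $y(G)$, $G\in E$. These points lie in $F$, and hence $F=P$. Their affine hull contains $p$ and has dimension $r(E)$. $\square$

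Shapley's setting is the case $P=S^n$ with barycentres as the points $p$ and $y(G)$. The bound is then $n+1$ minus the rank of the incidence vectors of the coalitions in $E$. Suppose the points whose full collection is balanced form a zero-dimensional set. Then this rank is $n+1$, and in particular no two players belong to the same coalitions of $E$. This is the minimal partnership obtained by Kannai and Wooders.

**Corollary 5.4** (McGinnis's theorem with a dimension bound) *Let $p\in\operatorname{int}P$, and let $W$ be a finite matroid of rank $n+1$. For each $w\in W$ and each face $G$, let $C(w,G)\subset P$ be closed and let $y(w,G)\in G$. Suppose that for every face $F$ and every $x\in F$, the elements $w$ with $x\in\bigcup_{G\subset F}C(w,G)$ form a set of rank $n+1$.*

*Call a set of pairs $(w,G)$ a solution if its elements $w$ are distinct and independent, and $p$ is a convex combination of its points $y(w,G)$ with positive weights. Then there is a set $E$ of pairs that contains a solution and satisfies*
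$$\dim\{x\in P\mid\{(w,G)\mid x\in C(w,G)\}=E\}\ \ge\ n-d,$$
*where $d$ is the dimension of the affine hull of all points $y(w,G)$ that occur in solutions contained in $E$.*

*Proof.* Take the pairs as labels, with $v(w,G)=p-y(w,G)$ and $A(F)=\{(w,G)\mid G\subset F\}$. Let the rank of a set of pairs be the rank of the set of its elements $w$. The solutions are exactly the nonempty balanced independent sets. In Theorem 4.2 we have $\rho(E)=n+1$, so $E\setminus Q$ is a nonempty union of solutions. Hence $p\in F$, which gives $F=P$, and $r(E\setminus Q)\le d$. $\square$

Extending a solution to a basis within $E$ gives the conclusion of McGinnis for the point $p$. The same basis then serves at every point of the set in Corollary 5.4.

## REFERENCES

- M.V. Bludov (2025), "Balanced sets and homotopy invariants of covers", arXiv:2501.05799.
- J. Freidenfelds (1974), "A set intersection theorem and applications", *Mathematical Programming* 7, pp. 199-211.
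- F. Frick and S. Zerbib (2019), "Colorful coverings of polytopes and piercing numbers of colorful $d$-intervals", *Combinatorica* 39, pp. 627-637.
- D. Gale (1984), "Equilibrium in a discrete exchange economy with money", *International Journal of Game Theory* 13, pp. 61-64.
- W. Hurewicz and H. Wallman (1941), *Dimension Theory*, Princeton University Press, Princeton.
- R.A.M.G. Joosten and A.J.J. Talman (1993), "A simplicial variable dimension restart algorithm to find economic equilibria on the unit simplex using $n(n+1)$ rays", Research Memorandum 93-013, MERIT, Maastricht.
- Y. Kannai and M.H. Wooders (2000), "A further extension of the KKMS theorem", *Mathematics of Operations Research* 25, pp. 539-551.
- B. Knaster, C. Kuratowski and S. Mazurkiewicz (1929), "Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe", *Fundamenta Mathematicae* 14, pp. 132-137.
- H. Komiya (1994), "A simple proof of K-K-M-S theorem", *Economic Theory* 4, pp. 463-466.
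- G. van der Laan, A.J.J. Talman and Z. Yang (1999), "Intersection theorems on polytopes", *Mathematical Programming* 84, pp. 25-38.
- D. McGinnis (2024), "Matroid colorings of KKM covers", arXiv:2409.03026.
- O.R. Musin (2015), "KKM type theorems with boundary conditions", arXiv:1512.04612.
- D. Quillen (1978), "Homotopy properties of the poset of nontrivial $p$-subgroups of a group", *Advances in Mathematics* 28, pp. 101-128.
- P.J. Reny and M.H. Wooders (1998), "An extension of the KKMS theorem", *Journal of Mathematical Economics* 29, pp. 125-134.
- J. Saint Raymond (1984), "Points fixes des multiapplications à valeurs convexes", *Comptes Rendus de l'Académie des Sciences, Série I* 298, pp. 71-74.
- L.S. Shapley (1973), "On balanced games without side payments", in: *Mathematical Programming*, T.C. Hu and S.M. Robinson, eds., Academic Press, New York, pp. 261-290.
- E.G. Sklyarenko (1964), "Some applications of the theory of sheaves in general topology", *Russian Mathematical Surveys* 19(6), pp. 41-62.
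- P. Soberón (2026), "KKM theorems and discrete geometry beyond matroids", arXiv:2606.16832.
- E.H. Spanier (1966), *Algebraic Topology*, McGraw-Hill, New York.
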